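# The Confidence Level Implied by an Information Criterion along the LAR and LASSO Paths in Normal Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An information criterion tunes a regression path by charging a penalty $a$ for each variable. We ask what confidence level this charge guarantees, meaning the probability of selecting nothing from pure noise. The errors are normal with known variance, and the criterion is evaluated at the shrunken fits. For least angle regression (LAR), the infimum of the level over all design matrices is exactly the largest root of $\zeta=1-e^{-a\zeta/2}$. The number of predictors plays no role. AIC sits at the critical point and guarantees nothing, while $a=6.31$ guarantees 95%. The proof rests on a maximal inequality that holds along the whole LAR path, for every design and every mean.

For the LASSO we charge for the largest model visited so far. The worst-case Type I error then agrees with that of LAR to first order as $a\to\infty$, and each $a>2$ gives an oracle inequality whose remainder is free of the dimensions. On either path, BIC with unknown variance and at most $n/4$ variables has Type I error at most $(1+o(1))n^{-1/2}$, uniformly over designs. Under sparse eigenvalue and signal strength conditions, BIC with known variance is also selection consistent for SCAD and MCP on a suitable nonrandom grid, with no correction for dimension.

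**Keywords:** AIC, BIC, Confidence level, LASSO, Least angle regression, Tuning parameter

## 1 Introduction

Methods such as the LASSO (Tibshirani, 1996), least angle regression, LAR (Efron et al., 2004), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) return a path of fitted models, from which one must be chosen. Consider the model

$$Y=\mu+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I), \tag{1}$$

with a fixed, nonzero $n\times p$ design matrix $X$. Let $\hat\mu_\lambda$ be the fitted vector at tuning parameter $\lambda$, and let $D_\lambda$ count the variables used. A common choice of $\lambda$ is the minimizer of

$$\mathrm{IC}_a(\lambda)=\|Y-\hat\mu_\lambda\|^2+a\sigma^2D_\lambda . \tag{2}$$

Here $a=2$ gives AIC, or $C_p$, and $a=\log n$ gives BIC.

Gunes and Bondell (2012) argued that a tuning rule should come with a confidence level. They proposed taking the sparsest point of a confidence region, which selects nothing from pure noise with a prescribed probability. They also asked what levels the usual criteria imply. In their null simulation of the adaptive LASSO, with $n=20$ and $p=5$, the empty model was chosen 73% of the time by BIC and 48% of the time by AIC. We call this null probability the *level* of a criterion, and we ask what can be guaranteed about it for an arbitrary design.

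The literature suggests that no guarantee is possible unless $a$ grows with $p$. Foster and George (1994), Chen and Chen (2008), Fan and Tang (2013) and Wang et al. (2013) all use penalties of order at least $\log p$. Such a penalty is needed if each model on the path is refitted by least squares. The standard analysis of (2) bounds it below by its refitted version, as in Fan and Tang (2013, equation 2.10), and so inherits the same requirement.

We show that the criterion computed from the shrunken fits behaves quite differently. Along the LAR path, the smallest penalty that guarantees level $1-\alpha$ for all designs is

$$a=\frac{2\log(1/\alpha)}{1-\alpha}. \tag{3}$$

There is no condition on $n$, $p$, the correlations or the scaling of the columns. A larger search produces larger spurious correlations, but it also produces heavier shrinkage, and the shrinkage always pays for the search. Formula (3) comes from a confidence statement that is valid for every mean, simultaneously over the path. Variants of the argument give bounds free of $p$ for the LASSO and for selection by SCAD and MCP.

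For a fixed sequence of nested models, Shibata (1976) and Woodroofe (1982) described overfitting by a random walk. The closest work on adaptive paths is that of Lockhart et al. (2014). They found exponential limits for the null spacings of the LASSO knots in orthogonal designs, and for the first spacing under conditions on a general design. Our proof that (3) cannot be improved uses their orthogonal limit. Tibshirani et al. (2016) and Azaïs and De Castro (2022) obtained exact tests by conditioning on the selected variables, and Giacobino et al. (2017) calibrated $\lambda$ to a null quantile computed for the design at hand. These results do not give the error rate of (2).

Our tool is a change of variables in the normal density. For a fixed Lipschitz estimator this is classical (Üstünel and Zakai, 2000). It is related to the Steiner formulas of McCoy and Tropp (2014) and to the second-order Stein formula of Bellec and Zhang (2021). The new step is to show that the transformation remains one-to-one when the path is stopped at a point chosen from the data.

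Section 2 gives the implied confidence levels. Section 3 treats selection when some predictors are relevant, Section 4 treats estimation, and Section 5 discusses the limits of the results. Proofs are collected in the Appendix.

## 2 Implied Confidence Levels

### 2.1 The paths

Let $\mathcal X$ be the set of columns of $X$ and their negatives. Write

$$r_\lambda=Y-\hat\mu_\lambda,\qquad \Delta_\lambda=\|Y\|^2-\|r_\lambda\|^2,\qquad \lambda_1=\max_{x\in\mathcal X}\langle x,Y\rangle .$$

On both paths $\hat\mu_\lambda=0$ and $D_\lambda=0$ for $\lambda\ge\lambda_1$.

**LAR.** Let $x_1$ attain $\lambda_1$. Given the active vectors $x_1,\dots,x_k$, let $u_k$ be the vector in their span with $\langle x_i,u_k\rangle=1$ for all $i\le k$. Step $k$ sets

$$\hat\mu_\lambda=\hat\mu_{\lambda_k}+(\lambda_k-\lambda)u_k .$$

It lowers $\lambda$ from $\lambda_k$ to the smallest value $\lambda_{k+1}\ge0$ permitted by the constraints

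$$\langle x,r_\lambda\rangle\le\lambda\quad\text{for all }x\in\mathcal X. \tag{4}$$

If $\lambda_{k+1}=0$, the path ends. Otherwise some $x$ with $\langle x,u_k\rangle<1$ gives equality in (4), and it becomes $x_{k+1}$. Ties are broken by a fixed ordering of $\mathcal X$.

A vector in the active span that gives equality in (4) at $\lambda>0$ has $\langle x,u_k\rangle=1$. The active vectors therefore stay linearly independent, and the path is defined for every $X$. We put $D_\lambda=k$ for $\lambda_{k+1}\le\lambda<\lambda_k$. This is the count used in the $C_p$ statistic of Efron et al. (2004).

**LASSO.** For $\lambda>0$, all minimizers of $\frac12\|Y-Xb\|^2+\lambda\|b\|_1$ have the same fit $\hat\mu_\lambda$. Let $K_\lambda$ be the smallest number of nonzero coefficients among them. Since variables can leave the path, we use

$$D_\lambda=\max_{\lambda'\ge\lambda}K_{\lambda'}. \tag{5}$$

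This is the usual count as long as the model size has not decreased. At $\lambda=0$ the fit and $D_\lambda$ are defined as limits.

In both cases $\hat\lambda$ denotes the largest minimizer of (2) in $[0,\lambda_1]$. Penalty weights that are fixed, or computed from independent data, only rescale the columns and are therefore allowed. An intercept or other unpenalized variables may be projected out first.

### 2.2 A maximal inequality

Define

$$a(\eta)=\frac{2}{\eta}\log\frac1{1-\eta},\qquad 0<\eta<1 .$$

This function increases from $2$ to $\infty$.

**Theorem 1.** *Simultaneous Bound along the LAR Path: In model (1), let $X$ and $\mu$ be arbitrary, and let $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, the LAR path satisfies*

$$2\langle\varepsilon,\hat\mu_\lambda\rangle<\eta\|\hat\mu_\lambda\|^2+\sigma^2\Big\{a(\eta)(D_\lambda-1)+\frac2\eta\log\frac1\delta\Big\}\qquad\text{for all }0\le\lambda<\lambda_1. \tag{6}$$

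This has the form of Ville's (1939) inequality for supermartingales, although no filtration is used in the proof. Substituting $\varepsilon=Y-\mu$ turns (6) into a convex confidence region for $\mu$. Moreover,

$$\|\mu\|^2-\|\mu-\hat\mu_\lambda\|^2=\Delta_\lambda-2\langle\varepsilon,\hat\mu_\lambda\rangle .$$

Thus (6) gives a lower confidence bound for the true improvement over the empty model, and the bound remains valid however $\lambda$ is chosen.

### 2.3 The exact level for LAR

Let $\zeta(a)$ be the largest root of

$$\zeta=1-e^{-a\zeta/2}.$$

Then $\zeta(a)=0$ for $a\le2$, and for $a>2$ the function $\zeta$ is the inverse of $a(\cdot)$.

**Theorem 2.** *Implied Confidence Level: In model (1), tune LAR by (2) with $a>0$.*

*(a) For every $X$ and $\mu$, with probability at least $\zeta(a)$, either $\hat\mu_{\hat\lambda}=0$ or $\langle\mu,\hat\mu_{\hat\lambda}\rangle>0$.*

*(b) When $\mu=0$,*

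$$\inf_{n,\,p,\,X}\ P(\text{the empty model is selected})=\zeta(a).$$

*The infimum is approached by $X=I_p$ as $p\to\infty$.*

Part (b) gives (3). AIC lies exactly at the boundary: it has no positive guaranteed level, while every larger penalty has one. For BIC the guaranteed level is 58% at $n=20$ and 86% at $n=100$, and it exceeds 95% for $n\ge549$.

#### 2.3.1 Simple example

Take $X=I_p$, $\mu=0$ and $\sigma=1$, and order the squared responses as $Y_{(1)}^2>Y_{(2)}^2>\cdots$. Refitting the first variable by least squares lowers the residual sum of squares by $Y_{(1)}^2\approx2\log p$. The first LAR step lowers it only by $Y_{(1)}^2-Y_{(2)}^2$, which is asymptotically $\chi^2_2$. Later steps contribute asymptotically independent $\chi_2^2$ amounts.

In the limit, variables therefore enter as a Poisson process of rate $1/2$ on the scale of $\Delta_\lambda$. Each variable raises the charge by $a$. While the fit is earning back that amount, a Poisson$(a/2)$ number of further variables enter. The empty model wins exactly when this branching process survives, and its survival probability is $\zeta(a)$. Theorem 2 says that no design is worse than this limit.

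### 2.4 The LASSO

A Poisson bound persists when variables can leave the path. For $q>0$, let $K[q]$ be the value of $K_\lambda$ at the $\lambda>0$ for which $\Delta_\lambda=\sigma^2q$. Set $K[q]=\infty$ if there is no such point. Let $\rho(a)=(a/2)e^{1-a/2}$, which is less than one for $a>2$.

**Theorem 3.** *Poisson Bound for the LASSO: In model (1) with $\mu=0$, for every $X$, $q>0$ and $0<t<1$,*

$$E\,t^{K[q]-1}\le e^{-(1-t)q/2}. \tag{7}$$

*If the LASSO is tuned by (2) and (5) with $a>2$, then*

$$P(D_{\hat\lambda}\ge1)\le e^{-a/2}+\frac2a\,\frac{\rho(a)^2}{1-\rho(a)},\qquad P(D_{\hat\lambda}\ge k)\le\frac2a\,\frac{\rho(a)^k}{1-\rho(a)}\quad(k\ge1). \tag{8}$$

The right side of (7) is the generating function of the Poisson$(q/2)$ distribution. The two paths coincide for $X=I_p$, so the worst-case Type I error of the LASSO is at least $1-\zeta(a)\ge e^{-a/2}$. By (8), it equals $(1+o(1))e^{-a/2}$ as $a\to\infty$. Table 1 lists numerical values from (3) and (8).

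**Table 1:** Penalties that guarantee a given level for every design, rounded up.

| Level | 90% | 95% | 99% |
|---|---|---|---|
| LAR (smallest possible) | 5.12 | 6.31 | 9.31 |
| LASSO with count (5) (sufficient) | 6.5 | 7.4 | 9.8 |

### 2.5 Unknown variance

When $\sigma$ is unknown, BIC is usually applied in logarithmic form, with a cap on the model size to exclude interpolating fits.

**Corollary 1.** *Type I Error of BIC: In model (1) with $\mu=0$, tune either path by minimizing $n\log\|r_\lambda\|^2+D_\lambda\log n$ subject to $D_\lambda\le n/4$, with ties resolved toward larger $\lambda$. As $n\to\infty$, the probability of selecting a nonempty model is at most $(1+o(1))n^{-1/2}$, uniformly in $p$, $X$ and $\sigma$.*

## 3 Selection Theory

Now let $\mu=X\beta$, where $\beta$ has support $S$. We use SCAD and MCP, which leave large coefficients unshrunk. Let $p_\lambda$ be either penalty, with shape parameter $\gamma$. Then $p_\lambda'(0+)=\lambda$ and $p_\lambda'=0$ on $[\gamma\lambda,\infty)$. Also, $p_\lambda(|b|)+\nu b^2/2$ is convex in $b$, with $\nu=1/(\gamma-1)$ for SCAD and $\nu=1/\gamma$ for MCP.

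Fix a size bound $k_0$ and a nonrandom grid of $M$ positive values of $\lambda$. A *candidate* is a stationary point of

$$\frac1{2n}\|Y-Xb\|^2+\sum_jp_\lambda(|b_j|),$$

at some grid value, that has at most $k_0$ nonzero coefficients. We select a candidate minimizing $\|Y-Xb\|^2+a\sigma^2\|b\|_0$.

**Theorem 4.** *Selection without a Correction for Dimension: In model (1), suppose that $|S|\le k_0$ and that each column of $X$ has squared norm at most $n$. Suppose that, for some $\kappa>\nu$, we have $\|Xb\|^2\ge n\kappa\|b\|^2$ whenever $\|b\|_0\le2k_0$. Suppose also that the grid contains a value $\lambda_0\ge\sigma\sqrt{2\log(np)/n}$ for which*

$$\min_{j\in S}|\beta_j|\ge(\gamma+\kappa^{-1/2})\lambda_0+2\sigma\sqrt{a/(n\kappa)} .$$

*Then, with $L=\kappa/(\kappa-\nu)$, the selected support equals $S$ with probability at least $1-4/n-2Me^{-a/(4L)}$.*

For fixed $M$ and $L$, any $a\to\infty$ that satisfies the signal condition gives consistency. For BIC the grid may have $o(n^{1/(4L)})$ points. By comparison, the theorem of Fan and Tang (2013) requires $a/\log p\to\infty$ for normal responses, although it covers a continuum of tuning values. In Theorem 4, $\log p$ enters the required signal strength but not the criterion.

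## 4 Estimation Accuracy

A criterion with a guaranteed level should also predict well when the mean is not zero.

**Theorem 5.** *Oracle Inequality for the LASSO: In model (1), let $X$ and $\mu$ be arbitrary. Let $0<\eta\le1/4$ and $a\ge2+7\eta$, and tune the LASSO by (2) and (5). Then*

$$(1-3\eta)E\|\hat\mu_{\hat\lambda}-\mu\|^2+(a-2-7\eta)\sigma^2ED_{\hat\lambda}\le\inf_{\lambda>0}E\big\{\|\hat\mu_\lambda-\mu\|^2+\sigma^2(aD_\lambda-2K_\lambda)\big\}+\frac{6\sigma^2}\eta\log\frac e\eta .$$

If the model size never decreases along the path, the charge on the right is $(a-2)\sigma^2K_\lambda$. Bellec and Zhang (2021) proved oracle inequalities for choosing among finitely many Lipschitz estimators by unbiased risk estimation. Theorem 5 covers the whole path, and its remainder involves none of $n$, $p$ and $X$.

Efron et al. (2004) approximated the degrees of freedom of $k$ LAR steps by $k$, and proved equality under a positive cone condition on $X$. Our argument shows that the approximation is always conservative.

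**Theorem 6.** *Degrees of Freedom of LAR: In model (1), let $\hat\mu_{(k)}$ be the LAR fit after $k$ steps, or the final fit if the path ends sooner. For every $X$, $\mu$ and $k$,*

$$\sigma^{-2}\sum_{i=1}^n\mathrm{Cov}(\hat\mu_{(k),i},Y_i)\le k .$$

## 5 Discussion

Tuning to a confidence level and tuning by an information criterion can be the same procedure. For LAR, formula (3) converts one into the other without reference to the design. The conversion depends on using the shrunken fits in the criterion. The selected model may be refitted afterwards, as in the two-stage method of Gunes and Bondell (2012).

The results have several limits. They assume normal errors. The level controls the family-wise error under the global null, and it does not prevent LAR or the LASSO from admitting irrelevant variables alongside relevant ones. For the LASSO, the worst-case Type I error is determined only to first order as $a\to\infty$, and we make no claim for a criterion that uses $K_\lambda$ after the model size has decreased. Adaptive LASSO weights computed from the same data are not covered, and neither is cross-validation.

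## Appendix

We rescale so that $\sigma=1$, and we write $t=1-\eta$. Lebesgue measure is denoted by vol, and the $N_n(0,I)$ density by $\phi_n$. Outside Section A.6, the sets and transformations are semialgebraic and hence Borel.

### A.1 Change of variables

Say that a one-to-one Borel map $T$ has *factor* $J$ on a set if $\mathrm{vol}(T(E))\ge J\,\mathrm{vol}(E)$ for every Borel subset $E$ of that set.

**Lemma 1.** *Let $T$ be a one-to-one Borel map on $B\subset\mathbb R^n$. Suppose $B$ is partitioned into finitely many Borel pieces $B_i$, and $T$ has factor $J_i$ on $B_i$. Put $J(y)=J_i$ on $B_i$. For every Borel $\psi\ge0$,*

$$\int_BJ(y)\psi(Ty)\,dy\le\int\psi(y)\,dy. \tag{9}$$

*In particular, if $Ty=y-\eta h(y)$, then*

$$E\Big[1_B\,J\exp\big\{\eta\langle\varepsilon,h\rangle-\eta^2\|h\|^2/2\big\}\Big]\le1. \tag{10}$$

*Proof.* For a Borel set $F$, the sets $T(B_i\cap T^{-1}F)$ are disjoint Borel subsets of $F$. This gives (9) for indicators, and monotone convergence gives the general case. For (10), take $\psi=\phi_n(\cdot-\mu)$. ∎

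We use two rules for computing factors. Let $V$ be a subspace of dimension $d$.

**(V1)** Suppose $T$ sends each point into its own translate of $V$, and $\|Ty-T\tilde y\|\ge c\|y-\tilde y\|$ within each translate. Then $T$ has factor $c^d$.

**(V2)** Let $e\in V$ be a unit vector. Write $y=y^\perp+w+se$, with $y^\perp\perp V$ and $w\in V\cap e^\perp$. Suppose
$$Ty=y^\perp+tw+(s-\eta m(y))e,$$
where $m$ is nonincreasing in $s$ for fixed $(y^\perp,w)$. Then $T$ has factor $t^{d-1}$.

Both rules follow from Fubini's theorem. In (V1), the inverse on each translate is $c^{-1}$-Lipschitz. In (V2), the map $s\mapsto s-\eta m$ does not decrease distances, and $w$ is dilated in $d-1$ dimensions.

### A.2 Geometry of the LAR path

For $i\le j$, write $u_i=\sum_{l\le i}c_lx_l$. Then $\langle u_i,u_j\rangle=\sum_lc_l=\|u_i\|^2>0$. Fits and their increments are nonnegative combinations of the $u_i$. Hence $\hat\mu_\lambda\ne0$ for $\lambda<\lambda_1$, and

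$$\langle\hat\mu_\lambda-\hat\mu_\ell,\hat\mu_\ell\rangle\ge0\quad(\lambda\le\ell),\qquad\langle\hat\mu_\lambda,u_k\rangle\ge0. \tag{11}$$

The $u_i$ are linearly independent. Indeed, $u_i-u_{i-1}$ is orthogonal to $x_1,\dots,x_{i-1}$, and it is nonzero because $\langle x_i,u_{i-1}\rangle<1$. During step $k$, the projection of $r_\lambda$ on the active span is $\lambda u_k$.

**Lemma 2.** *Let $0\le\lambda<\lambda_1(y)$ and $y'=y-\eta\hat\mu_\lambda(y)$. Then $\lambda_1(y')=\eta\lambda+t\lambda_1(y)$, and for $\lambda\le\ell\le\lambda_1(y)$,*

$$\hat\mu_{\eta\lambda+t\ell}(y')=t\hat\mu_\ell(y),\qquad D_{\eta\lambda+t\ell}(y')=D_\ell(y).$$

*From $\lambda$ downward, the paths of $y$ and $y'$ have the same residuals and the same steps.*

*Proof.* Let $k=D_\lambda(y)$. The proposed residual is $y'-t\hat\mu_\ell=\eta r_\lambda+tr_\ell$. It satisfies (4) at the value $\eta\lambda+t\ell$. A vector $x$ gives equality there exactly when it gives equality for $y$ at both $\lambda$ and $\ell$.

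Each of $x_1,\dots,x_k$ gives equality for $y$ at $\lambda$. So, at the point corresponding to $\ell=\lambda_i$ with $i\le k$, the vectors eligible to enter for $y'$ form a subset of those eligible for $y$, and this subset contains $x_i$. The preceding step, if any, must therefore end there, and the tie rule selects $x_i$.

Induction on $i$ shows that the proposed path is the LAR path of $y'$ down to $\lambda$. At $\lambda$ the two paths have the same residual and active list, so they continue identically. ∎

### A.3 Proof of Theorem 1

Let $z=\log(1/\delta)$, and define

$$H(y,f,k)=\eta\langle y-\mu,f\rangle-\eta^2\|f\|^2/2+(k-1)\log t .$$

Inequality (6) fails exactly on the set $B$ of $y$ for which $H(y,\hat\mu_\lambda,D_\lambda)\ge z$ at some $\lambda<\lambda_1$. As a function of $\lambda$, this quantity is upper semicontinuous on $[0,\lambda_1)$, and its limit at $\lambda_1$ is at most $0<z$. So for $y\in B$ there is a largest such $\lambda$, which we call the *stopping point*. Let $f(y)$ be the fit there, and put $Ty=y-\eta f(y)$.

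*Step 1: $T$ is one-to-one.* Suppose $Ty=T\tilde y=y'$, with stopping points $\lambda\ge\tilde\lambda$ and stopped fits $f$ and $\tilde f$. By Lemma 2, $\hat\mu_\lambda(y')=tf$ and $\hat\mu_{\tilde\lambda}(y')=t\tilde f$. If $\lambda=\tilde\lambda$, then $f=\tilde f$, and so $y=\tilde y$.

Suppose $\lambda>\tilde\lambda$. Since $f\ne0$, we have $\lambda<\lambda_1(y')=\eta\tilde\lambda+t\lambda_1(\tilde y)$. Hence $\lambda=\eta\tilde\lambda+t\ell$ for some $\ell\in(\tilde\lambda,\lambda_1(\tilde y))$. Applying Lemma 2 to both $\tilde y$ and $y$ gives

$$\hat\mu_\ell(\tilde y)=f,\qquad D_\ell(\tilde y)=D_\lambda(y')=D_\lambda(y)=:k .$$

Thus $f$ lies on the path of $\tilde y$ before its stopping point. Since $\tilde y-y=\eta(\tilde f-f)$, inequality (11) gives

$$H(\tilde y,f,k)=H(y,f,k)+\eta^2\langle\tilde f-f,f\rangle\ge z .$$

This contradicts the maximality of $\tilde\lambda$.

*Step 2: the factor.* Partition $B$ according to the active list $(x_1,\dots,x_k)$ at the stopping point. On one piece, let $V$ be the active span and $e=u_k/\|u_k\|$. In the coordinates of (V2), $f(y)=w+me$, where $m=s-\lambda\|u_k\|$. By (11), $m\ge0$.

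Take $y$ and $\tilde y$ in this piece, with the same $(y^\perp,w)$ and with $s<\tilde s$. Suppose that $m<\tilde m$. Then $f(\tilde y)-f(y)$ is a positive multiple of $u_k$. Since the $u_i$ are linearly independent, the first $k-1$ steps of the two paths have equal lengths. It follows that $f(y)$ lies in step $k$ of the path of $\tilde y$, strictly before its stopping point. But

$$H(\tilde y,f(y),k)=H(y,f(y),k)+\eta(\tilde s-s)m\ge z,$$

which is a contradiction. So $m$ is nonincreasing in $s$, and (V2) gives the factor $t^{k-1}$.

*Step 3.* The integrand in (10) is now $1_Be^H$, evaluated at the stopping point. Hence $e^zP(Y\in B)\le1$. ∎

### A.4 Proof of Theorem 2

For (a) we may assume $a>2$. Apply Theorem 1 with $\eta=\zeta(a)$ and $\delta=1-\eta$. The term in braces in (6) becomes $aD_\lambda$. A nonzero selected fit has $\Delta_\lambda>aD_\lambda$. On the event (6), it therefore satisfies

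$$2\langle\mu,\hat\mu_\lambda\rangle=\Delta_\lambda+\|\hat\mu_\lambda\|^2-2\langle\varepsilon,\hat\mu_\lambda\rangle>(1-\eta)\|\hat\mu_\lambda\|^2>0 .$$

This proves (a). Taking $\mu=0$ shows that the infimum in (b) is at least $\zeta(a)$.

For the reverse inequality, take $X=I_p$. The path is soft thresholding, and the reduction in the residual sum of squares after $k<p$ steps is

$$\Delta_{(k)}=\sum_{j\le k}j\,(Y_{(j)}^2-Y_{(j+1)}^2).$$

Write $Y_i^2=G(E_i)$, where the $E_i=-\log\{2\bar\Phi(|Y_i|)\}$ are independent standard exponential variables and $\bar\Phi$ is the normal tail probability. At the point corresponding to $|Y_i|=v$, the derivative of $G$ is $2v\bar\Phi(v)/\phi_1(v)$, which tends to $2$ as $v\to\infty$.

The normalized spacings $j(E_{(j)}-E_{(j+1)})$ of the decreasing order statistics are independent standard exponentials (Rényi, 1953). For fixed $k$, $E_{(k+1)}\to\infty$ in probability as $p\to\infty$. By the mean value theorem, $(\Delta_{(j)}/2)_{j\le k}$ converges in law to the first $k$ arrival times of a unit-rate Poisson process $N$.

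Selecting the empty model requires $\Delta_{(j)}\le aj$ for all $j\le k$. Letting $p\to\infty$ and then $k\to\infty$ gives

$$\limsup_{p\to\infty}P(\text{empty model})\le P\{N(aj/2)\ge j\text{ for all }j\ge1\}.$$

Consider a branching process with one ancestor, whose individuals are examined one at a time. Give the $j$th individual $N(aj/2)-N(a(j-1)/2)$ children. After $j$ examinations, $1+N(aj/2)-j$ individuals remain. The event on the right is thus survival with Poisson$(a/2)$ offspring, which has probability $\zeta(a)$ (Harris, 1963). ∎

### A.5 Proofs of Theorem 3 and Corollary 1

A vector $b$ solves the LASSO at $\lambda>0$ exactly when its residual satisfies (4) and $\langle r_\lambda,Xb\rangle=\lambda\|b\|_1$. The residual is the projection of $y$ on the polyhedron defined by (4), and it is continuous in $\lambda$ (see Tibshirani and Taylor, 2012). We need four consequences.

**(L1)** The norm $\|\hat\mu_\lambda\|$ is the distance from $y$ to that polyhedron, so it is nonincreasing in $\lambda$.

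**(L2)** For $\ell>\lambda$, we have $\|\hat\mu_\ell-\hat\mu_\lambda\|^2\le\|r_\ell\|^2-\|r_\lambda\|^2$. Indeed, the right side minus the left is
$$2\langle r_\lambda,\hat\mu_\lambda-\hat\mu_\ell\rangle\ge2\lambda(\|b_\lambda\|_1-\|b_\ell\|_1)\ge0,$$
and the case $\lambda=0$ follows by continuity. Since $\max_x\langle x,r_\lambda\rangle=\lambda$ on $[0,\lambda_1]$, distinct values of $\lambda$ give distinct fits. Hence $\|r_\lambda\|$ is strictly increasing on that interval.

**(L3)** The response $y-\eta\hat\mu_\lambda(y)$ has fit $t\hat\mu_\lambda(y)$ and residual $r_\lambda(y)$ at the same $\lambda$.

**(L4)** The signed columns $x_1,\dots,x_K$ of a sparsest solution are linearly independent. If $\sum c_ix_i=0$, the inner product with $r_\lambda$ gives $\sum c_i=0$, so moving along $c$ would remove a coefficient without changing the objective. Let $V$ be their span, and let $u\in V$ satisfy $\langle x_i,u\rangle=1$ for all $i$. Then $r_\lambda=y^\perp+\lambda u$ and $\langle\hat\mu_\lambda,u\rangle=\|b_\lambda\|_1\ge0$.

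*Proof of (7).* Let $B$ be the set on which $\Delta_\lambda=q$ for some $\lambda>0$, and put $Ty=y-\eta\hat\mu_\lambda(y)$ at that $\lambda$. Write $y'=Ty$. By (L3), $y=r_\lambda(y')+\hat\mu_\lambda(y')/t$, so

$$q=\Delta_\lambda(y')/t+(t^{-2}-t^{-1})\|\hat\mu_\lambda(y')\|^2 .$$

By (L1) and (L2), the right side is strictly decreasing in $\lambda$ while it is positive. Thus $y'$ determines $\lambda$, and then $y$. So $T$ is one-to-one.

Partition $B$ by the signed support of a sparsest solution, chosen by a fixed ordering. Use the coordinates of (V2), with $e=u/\|u\|$. By (L4), $\hat\mu_\lambda=w+me$ with $m=s-\lambda\|u\|\in[0,s]$. The equation $\Delta_\lambda=q$ reads

$$m(2s-m)=q-\|w\|^2 .$$

On $0\le m\le s$, the left side is strictly increasing in $m$ and nondecreasing in $s$. So $m$ is nonincreasing in $s$, and the factor is $t^{K[q]-1}$. Since $\mu=0$, the exponent in (10) is at least $\eta\Delta_\lambda/2=\eta q/2$. This proves (7).

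*Proof of (8).* If a point of the path has $D_\lambda=k$ and $\Delta_\lambda>q$, then $K[q]\le k$ by (5). Markov's inequality and (7) give

$$P(\text{some }\lambda\text{ has }D_\lambda=k\text{ and }\Delta_\lambda>q)\le\inf_{0<t<1}t^{-(k-1)}e^{-(1-t)q/2}. \tag{12}$$

For $k=1$ the bound is $e^{-q/2}$. For $q=bk$ with $b>2$, the choice $t=2/b$ gives $(2/b)\rho(b)^k$. The event $D_{\hat\lambda}=k\ge1$ requires $\Delta_{\hat\lambda}>ak$, so summing over $k$ proves (8). ∎

*Proof of Corollary 1.* Inequality (12) also holds for LAR. On the event in question, $H\ge\eta q/2+(k-1)\log t$, and Theorem 1 applies whenever this lower bound is positive. Otherwise the asserted bound is at least one.

Let $\theta=1-n^{-1/4}$. The chi-square inequality $P(\chi_n^2\le n-2\sqrt{nx})\le e^{-x}$ of Laurent and Massart (2000) gives $P(\|Y\|^2<n\theta)\le e^{-\sqrt n/4}$. Outside this event, selecting a point with $D_\lambda=k\ge1$ requires

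$$\Delta_\lambda>q_k:=n\theta(1-n^{-k/n}).$$

The ratio $q_k/k$ decreases in $k$. It equals $\log n-o(1)$ uniformly for $k\le\sqrt n$, and it exceeds $3$ for all $k\le n/4$ once $n$ is large. By (12), the term $k=1$ contributes at most $(1+o(1))n^{-1/2}$. The terms $2\le k\le\sqrt n$ contribute $O(n^{-1}\log^2n)$, and the remaining terms contribute $O(\rho(3)^{\sqrt n})$. ∎

### A.6 Proof of Theorem 4

We may assume $a\ge4L\log2$, since otherwise the bound is vacuous.

*Step 1: stability.* Fix a grid value. Let $b$ and $\tilde b$ be candidates at that value for responses $y$ and $\tilde y$, and put $d=b-\tilde b$. Stationarity and the convexity of $p_\lambda(|b|)+\nu b^2/2$ give $\langle y-\tilde y-Xd,Xd\rangle\ge-n\nu\|d\|^2$. Since $\|d\|_0\le2k_0$,

$$\langle y-\tilde y,Xd\rangle\ge(1-\nu/\kappa)\|Xd\|^2 .$$

So the candidate is unique when it exists, it is continuous in $y$, and its fit is $L$-Lipschitz. The set $B$ where it exists is the projection of a closed set, and hence Borel.

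*Step 2: change of variables.* Let $P_S$ be the projection on the span of the columns in $S$. Put $h=(I-P_S)Xb$ and $\eta=1/(2L)$. The map $Ty=y-\eta h(y)$ satisfies $\|Ty-T\tilde y\|\ge\|y-\tilde y\|/2$.

On the piece where $b$ has support $A$, the vector $h$ lies in a fixed subspace of dimension at most $F=|A\setminus S|$. By (V1), $T$ has factor $2^{-F}$ there. Apply (10), Markov's inequality and a union bound over the grid. With probability at least $1-2Me^{-a/(4L)}$, every candidate satisfies

$$2\langle\varepsilon,h\rangle<\eta\|h\|^2+a+4L(F-1)\log2\le\tfrac12\|h\|^2+a\max(F,1). \tag{13}$$

*Step 3: the true model is a candidate.* Let $b^o$ be the least squares estimator on $S$. Normal tail bounds show that, with probability at least $1-4/n$,

$$\|X^T(Y-Xb^o)\|_\infty\le n\lambda_0,\qquad\|b^o-\beta\|_\infty\le\kappa^{-1/2}\lambda_0 .$$

Then $|b_j^o|\ge\gamma\lambda_0+2\sqrt{a/(n\kappa)}$ for $j\in S$, so $b^o$ is the candidate at $\lambda_0$.

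*Step 4: comparison.* Take a candidate $b$ with support $A\ne S$, and let $N=|S\setminus A|$. Note that $\|h\|\le\|X(b-b^o)\|$. By (13), its criterion minus that of $b^o$ is

$$\|X(b-b^o)\|^2-2\langle\varepsilon,h\rangle+a(F-N)>\tfrac12\|X(b-b^o)\|^2-a1_{\{F=0\}}-aN .$$

The eigenvalue condition and Step 3 give $\|X(b-b^o)\|^2\ge4aN$. So the right side is at least $a(N-1_{\{F=0\}})$, which is nonnegative because $A\ne S$. ∎

### A.7 Proof of Theorem 5

Following Gunes and Bondell (2012), we index the path by its residual sum of squares $c$. Let $B_c$ be the set of $y$ for which $\|r_\lambda\|^2=c$ at some $0<\lambda<\lambda_1$. At that point, put

$$T_cy=y-\eta\hat\mu_\lambda,\qquad g=\hat\mu_\lambda-\mu,\qquad R=\|g\|^2,\qquad Q=c-\|\varepsilon\|^2,\qquad K=K_\lambda .$$

*Step 1: an integrated bound.* By (L2) and (L3), $T_cy$ determines $\lambda$ and then $y$. On a piece with fixed signed support, (L4) gives $c=\|y^\perp\|^2+\lambda^2\|u\|^2$. The residual is therefore constant on each translate of $V$, and (V1) gives the factor $t^K$.

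We have $T_cy-t\mu=\varepsilon-\eta g$ and $\|\varepsilon-g\|^2=c$. Hence

$$\|\varepsilon-\eta g\|^2-\|\varepsilon\|^2=\eta(Q-tR),\qquad\|\varepsilon-\eta g\|^2-c=-t(Q+\eta R).$$

Let $\omega(v)=\frac{\eta^2}{4t}\exp\{-\eta^2|v|/(2t)\}$, which is a probability density. Apply (9) with

$$\psi(y)=\phi_n(y-t\mu)\,\omega(\|y-t\mu\|^2-c),$$

and integrate over $c$. The right side integrates to at most one. Therefore

$$E\int e^{\eta U(c)/2}\,dc\le\frac4{\eta^2},\qquad U(c)=tR-Q-\eta|Q+\eta R|-a(\eta)K,$$

where the integral runs over those $c$ with $Y\in B_c$.

For the empty fit, put $R_0=\|\mu\|^2$ and $Q_0=\|Y\|^2-\|\varepsilon\|^2$. Then $Ee^{\eta(tR_0-Q_0)/2}=1$. Define

$$W=\frac2\eta\log\Big\{1+e^{\eta(tR_0-Q_0)/2}+\int e^{\eta U(c)/2}dc\Big\}\ge0 .$$

Jensen's inequality gives $EW\le(2/\eta)\log(5/\eta^2)$.

*Step 2: the selected point.* Let hats denote values at $\hat\lambda$. We claim that

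$$\hat Q\ge(1-3\eta)\hat R-(2+7\eta)\hat D-1/\eta-4W/3. \tag{14}$$

If the empty fit is selected, this follows from $Q_0\ge tR_0-W$.

Otherwise $\|Y\|^2-\hat c>a>1$, so the interval $(\hat c,\hat c+1)$ lies in the range of integration. It therefore contains a point $c$ with $U(c)\le W$. Consider the two signs of $Q+\eta R$ at this point, and use $(t-\eta^2)/(1+\eta)\ge1-2\eta$. In both cases

$$Q\ge(1-2\eta)R-\{a(\eta)K+W\}/t .$$

Here $Q\le\hat Q+1$, and $K\le\hat D$ by (5). By (L2), $\|g-\hat g\|\le1$, so $R\ge t\hat R-(1/\eta-1)$. For $\eta\le1/4$ we also have $1/t\le4/3$ and $a(\eta)/t\le2/t^2\le2+7\eta$. These facts give (14).

*Step 3: comparison.* For fixed $\lambda>0$, minimality of the criterion gives

$$\hat Q+a\hat D\le\|\hat\mu_\lambda-\mu\|^2-2\langle\varepsilon,\hat\mu_\lambda-\mu\rangle+aD_\lambda .$$

For any $X$, the quantity $E\langle\varepsilon,\hat\mu_\lambda\rangle$ equals the expected rank of the active columns of any LASSO solution (Tibshirani and Taylor, 2012, extending Zou et al., 2007). By (L4), this is $EK_\lambda$. Combine this with (14) and take expectations. The theorem follows because

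$$\frac1\eta+\frac8{3\eta}\log\frac5{\eta^2}\le\frac6\eta\log\frac e\eta .\qquad∎$$

### A.8 Proof of Theorem 6

Let $Ty=y-\eta\hat\mu_{(k)}(y)$. By Lemma 2, $\hat\mu_{(k)}(Ty)=t\hat\mu_{(k)}(y)$, and this is trivially true when the fit is zero. So $T$ is one-to-one.

Partition $\mathbb R^n$ according to the vectors that are active after $k$ steps, together with the next entering vector or the fact that the path has ended. On one piece, the residual is $y^\perp+\lambda u$, where $u$ is the last direction used. Here $\lambda=0$ if the path has ended, and otherwise

$$\lambda=\frac{\langle x_{k+1},y^\perp\rangle}{1-\langle x_{k+1},u\rangle}.$$

The residual is thus constant on translates of the active span, which has dimension at most $k$. By (V1), $T$ has factor $t^k$.

The residual norm decreases along the path, so $\|\hat\mu_{(k)}\|\le2\|Y\|$ and all moments are finite. Jensen's inequality in (10) gives

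$$E\langle\varepsilon,\hat\mu_{(k)}\rangle\le\frac\eta2E\|\hat\mu_{(k)}\|^2+\frac k2a(\eta).$$

Letting $\eta\to0$ completes the proof. ∎
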